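# What does accuracy cost when the Helmholtz equation is preconditioned with a local norm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diwan, Moiola, and Spence discretised a coercive formulation of the Helmholtz equation with $C^1$ cubics and preconditioned it with the Gram matrix of a norm. They obtained either $O(k)$ GMRES iterations, or $O(1)$ iterations for a variant that needs a much finer mesh than the standard method. We determine the best possible trade-off over a large class of formulations and norms. Let $p$ be the polynomial degree, let $hk\le1$, and set $\mu=k(hk)^{p-1}$.

Consider tensor-product splines on a uniform grid, any formulation whose volume terms have polynomial coefficients of bounded degree, and any norm whose volume terms have constant coefficients and non-negative symbol. We prove that every Krylov method started from zero needs $\gtrsim\mu$ iterations to approximate a suitable plane wave. On boxes and smooth domains, with splines that are at least $C^1$, a Galerkin least-squares formulation achieves $O(1+\mu)$ iterations whenever $k(hk)^{2p}$ is sufficiently small.

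We also prove an obstruction for all quasi-uniform meshes and all inner-product norms. For small $hk$, a coercive formulation obtained from a second-order multiplier with such polynomial coefficients can be accurate only if the ratio of its continuity and coercivity constants is $\gtrsim\mu$.

## 1. Introduction: the goals of this paper

One would like a finite-element method for $\Delta u+k^2u=-f$, with $k$ large, to have three properties.

1. It is accurate on coarse meshes. For the standard method of degree $p$, the benchmark condition is that $k(hk)^{2p}$ be small [3, 4, 5]. For cubics this means that $hk^{7/6}$ is small.
2. It has a sparse, symmetric positive-definite preconditioner.
3. The preconditioned iteration needs few steps.

Diwan, Moiola, and Spence [1] pursued these properties using the coercive "MS" formulation of [2], $C^1$ cubics, and the Gram matrix of a norm as preconditioner. The formulation contains a parameter $A$. For $A=1/3$ they proved an $O(k)$ bound on the number of GMRES iterations, and accuracy when $hk^{7/4}$ is small; their experiments suggest the exponent $6/5$. For $A=k^2$ they proved an $O(1)$ bound, and accuracy when $hk^{3/2}$ is small; here their experiments suggest that the exponent is sharp.

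This leaves open whether another formulation, or another norm, would give all three properties. We address the following two questions.

**Q1.** How small can the ratio $C_{\rm cont}/C_{\rm coer}$ of a coercive formulation be, if its Galerkin solutions are accurate?

**Q2.** How small can the actual number of iterations be, if the formulation (coercive or not), the norm, and the Krylov method can all be chosen?

Within the classes defined in §2.2, both answers are governed by
$$\mu:=k(hk)^{p-1}=h^{p-1}k^p .\tag{1.1}$$
We treat Q1 in §3, showing that the ratio must be $\gtrsim\mu$ on every quasi-uniform mesh with $hk$ small. We treat Q2 in §4, showing that $\gtrsim\mu$ iterations are needed for splines on uniform grids. In §5 we show that this second bound is attained, on boxes and smooth domains, throughout the range of meshes in Point 1.

For $C^1$ cubics with $hk^a$ equal to a small constant and $7/6\le a\le 3/2$, the optimal number of iterations is therefore of order $k^{3-2a}$. Related work is discussed in §6.2 and the limits of the results in §6.3.

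## 2. Definitions and existing theory

### 2.1 Recap of the interior impedance problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$. Throughout, $k\ge1$ and $0<hk\le1$. The interior impedance problem (IIP) is
$$\mathcal Lu:=\Delta u+k^2u=-f\ \text{ in }\Omega,\qquad \mathcal Bu:=\partial_nu-\mathrm iku=g\ \text{ on }\Gamma .$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with a subscript $\Gamma$ for those of $L^2(\Gamma)$. Set
$$\|v\|_{H^1_k}^2:=\|\nabla v\|^2+k^2\|v\|^2,\qquad a_{ST}(u,v):=(\nabla u,\nabla v)-k^2(u,v)-\mathrm ik(u,v)_\Gamma .$$

Constants $c$, $C$, and those implicit in $\lesssim$, $\sim$, and $O(\cdot)$ depend only on $\Omega$, $p$, and the fixed numbers $s$, $C_0$, $C_{\rm osc}$ introduced below. They do not depend on $h$, $k$, the formulation, or the norm.

**Definition 2.1 ($k$-oscillatory solutions).** A function $u\in H^{p+1}(\Omega)$ is *$k$-oscillatory* if
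$$k^{-p}\|u\|_{H^{p+1}}+\|\mathcal Lu\|+\|\mathcal Bu\|_\Gamma\le C_{\rm osc}\|u\|_{H^1_k}.$$

This plays the role of [1, Assumptions 3.4 and 5.1]. For suitable $C_{\rm osc}$ it holds for plane waves, and for $\chi e^{\mathrm ikx_1}$ with $\chi$ a fixed smooth function. Following [1], a method is *$hk^a$-accurate* if its relative $H^1_k$ error for such solutions is below any prescribed tolerance, uniformly in $k$, once $hk^a$ is small enough.

**Theorem 2.2 (A priori bound).** If $\Omega$ is a box or is $C^\infty$, then the solution of the IIP satisfies
$$\|u\|_{H^1_k}+k\|u\|_\Gamma\lesssim\|f\|+\|g\|_\Gamma .$$

*References for the proof.* See [1, Theorem 2.14], which collects results from [2] and [6]. ∎

### 2.2 The formulations and norms considered

A *boundary term* is any sesquilinear form that vanishes whenever one of its arguments has compact support in $\Omega$. Fix an integer $s\ge0$.

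**Definition 2.3 (Local and multiplier formulations).** A *local formulation of order $r$* consists of a form
$$b(u,v)=\sum_{|\gamma|,|\gamma'|\le r}(b_{\gamma\gamma'}\partial^\gamma u,\partial^{\gamma'}v)+\text{a boundary term}\tag{2.1}$$
on $H^r(\Omega)$, and a functional $G$ depending on $f$ and $g$. The $b_{\gamma\gamma'}$ are polynomials of degree at most $s$, and $G(v)=0$ whenever $f=0$ and $v$ has compact support.

It is a *multiplier formulation* if $r=2$, if $G=b(u,\cdot)$ whenever $u\in H^2(\Omega)$ solves the IIP, and if
$$b(u,v)=(\mathcal Lu,Tv)+\text{a boundary term}.$$
Here $T$ is a differential operator of order at most two whose coefficients are polynomials of degree at most $s$.

**Definition 2.4 (Local norm).** A *local norm of order $r$* is a norm $\|\cdot\|_X$ on $H^r(\Omega)$ whose inner product has the form (2.1), with constant coefficients $d_{\gamma\gamma'}$ and with symbol
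$$\psi(\xi):=\sum d_{\gamma\gamma'}(\mathrm i\xi)^\gamma(-\mathrm i\xi)^{\gamma'}\ge0\qquad\text{for all }\xi\in\mathbb R^d.$$

In both definitions, the coefficients and boundary terms may depend arbitrarily on $h$ and $k$.

**Remark 2.5 (Examples).** On $H^2(\Omega)$, the standard, least-squares, and MS formulations are multiplier formulations, with respectively
$$T=-I,\qquad T=\mathcal L,\qquad T=Ak^{-2}\mathcal L-\Big(x\cdot\nabla-\mathrm ik\beta+\frac{d-1}2\Big).$$
A norm is local if its volume part is a sum of squared $L^2$ norms of constant-coefficient differential expressions. This covers $H^1_k$ and the norms $V_1$ and $V_2$ of [1].

### 2.3 The discrete spaces

A *quasi-uniform mesh* is a partition of $\Omega$ into cells of diameter at most $C_0h$, such that each cell not touching $\Gamma$ contains a ball of radius $h/C_0$.

For $1\le r\le p$, let $S_h^{p,r}\subset H^r(\Omega)$ consist of the restrictions to $\Omega$ of tensor-product splines of degree $p$ and class $C^{r-1}$ on the grid $h\mathbb Z^d$. The case $r=1$ gives the usual $\mathbb Q^p$ elements, and $(p,r)=(3,2)$ gives the Hermite elements of [1].

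There are $\nu=(p+1-r)^d$ B-splines $\phi_1,\dots,\phi_\nu$ such that a basis of $S_h^{p,r}$ is given by those functions $\phi_i(\cdot/h-j)$, $j\in\mathbb Z^d$, that do not vanish identically on $\Omega$.

If $r\ge2$ and $2\le j\le p+1$, then for each $w\in H^j(\Omega)$ there is $w_N\in S_h^{p,r}$ with
$$\|w-w_N\|_{H^i}\lesssim h^{j-i}\|w\|_{H^j},\qquad i=0,1,2.\tag{2.2}$$
This is the standard quasi-interpolation estimate (see, e.g., [7, §3]) applied to an extension of $w$ to $\mathbb R^d$.

Given a discrete space $V_N$, the Galerkin solution $u_N\in V_N$ satisfies $b(u_N,v)=G(v)$ for all $v\in V_N$.

## 3. Accuracy of Galerkin solutions

### 3.1 A lower bound for coercive formulations

**Theorem 3.1 (Accuracy requires $C_{\rm cont}/C_{\rm coer}\gtrsim\mu$).** Let $p\ge2$. Let $V_N\subset H^2(\Omega)$ be a finite-dimensional space of piecewise polynomials, of degree at most $p$ in each variable, on a quasi-uniform mesh. Suppose that a multiplier formulation satisfies
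$$|b(v,w)|\le C_{\rm cont}\|v\|_X\|w\|_X,\qquad |b(v,v)|\ge C_{\rm coer}\|v\|_X^2\qquad\text{for all }v,w\in H^2(\Omega),$$
where $C_{\rm coer}>0$ and $\|\cdot\|_X$ is any inner-product norm, local or not. Set $\kappa:=C_{\rm cont}/C_{\rm coer}$.

Then there is $\chi\in C_c^\infty(\Omega)$, a translate of a fixed function, such that for the solution $u=\chi e^{\mathrm ikx_1}$,
$$\frac{\|u-u_N\|_{H^1_k}}{\|u\|_{H^1_k}}\ge1-C\Big(\frac\kappa\mu+hk\Big).\tag{3.1}$$

In particular, if $\kappa\lesssim1$ then the method is not $hk^a$-accurate for any $a<p/(p-1)$. The exponent $3/2$ in [1, Proposition 3.7(ii)] is thus optimal among all such formulations.

The proof rests on the fact that a small $\kappa$ forces the formulation to contain a large least-squares term.

**Lemma 3.2 (Coercivity forces a least-squares term).** There is $c_1>0$ such that the following holds for $b$ as in Theorem 3.1 with $\kappa\le c_1k$. After multiplying $b$ by a non-zero constant, there is a ball $B\Subset\Omega$ of fixed radius such that
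$$\|\mathcal L(\zeta v)\|^2\lesssim\operatorname{Re}b(v,v)+\kappa^2\|v\|^2_{H^1_k},\qquad |b(\chi e^{\mathrm ikx_1},v)|\lesssim\kappa^2k^2\|v\|\tag{3.2}$$
for all $v\in H^2(\Omega)$ and all real $\zeta,\chi\in C_c^\infty(B)$. The constants depend also on bounds for $\zeta$, $\chi$, and their derivatives.

*Proof. Step 1: the size of the coefficients.* The numerical range of $b$ is convex. After multiplying $b$ by a unimodular constant we therefore have
$$|b(v,v)|\le\kappa\operatorname{Re}b(v,v)\qquad\text{for all }v\in H^2(\Omega).\tag{3.3}$$

Write $T=t_1(x)\mathcal L+T_0$, where $T_0=t_0(x,-\mathrm i\nabla)$ and $t_0(x,\xi)$ is harmonic in $\xi$. Fix a ball $B_0\Subset\Omega$. Let $\alpha$, $\alpha_R$, $w$, $w_R$ be the suprema of $|t_1|$, $|\operatorname{Re}t_1|$, $|t_0|$, $|\operatorname{Re}t_0|$ over $x\in B_0$ and $|\xi|=k$. Set
$$\rho:=k^2\alpha+kw.$$
Coercivity implies $T\neq0$, so $\rho>0$.

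A harmonic polynomial is determined by its values on a sphere. By equivalence of norms, the coefficient of $\xi^\gamma$ in $t_0$ is therefore $O(wk^{-|\gamma|})$, as are its $x$-derivatives. The same holds for $\operatorname{Re}t_0$ with $w_R$ in place of $w$.

For real $\varphi\in C_c^\infty(\Omega)$ put $\langle P\rangle:=\int P\varphi^2$. Fix finitely many $\varphi$ such that $\max_\varphi|\langle P\rangle|$ is a norm on polynomials $P$ of degree at most $s$. For $|\omega|=1$ and $0<\lambda\le k^2/2$, let $\xi_\pm=(k^2\mp\lambda)^{1/2}\omega$ and $v_\pm=\varphi e^{\mathrm i\xi_\pm\cdot x}$. Then
$$\mathcal Lv_\pm=(\pm\lambda\varphi+\Delta\varphi+2\mathrm i\xi_\pm\cdot\nabla\varphi)e^{\mathrm i\xi_\pm\cdot x},\qquad T_0v_\pm=\big(t_0(x,\xi_\pm)\varphi+O(w/k)\big)e^{\mathrm i\xi_\pm\cdot x}.$$
Since $\varphi$ is real, $|\mathcal Lv_\pm|^2=\lambda^2\varphi^2+O(k^2)$. Using also $|\xi_\pm-k\omega|\le\lambda/k$, we obtain
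$$\begin{aligned}
\overline{b(v_\pm,v_\pm)}&=\lambda^2\langle t_1\rangle\pm\lambda\langle t_0(\cdot,k\omega)\rangle+O(\rho+\lambda^2k^{-2}w),\\
\operatorname{Re}b(v_\pm,v_\pm)&=\lambda^2\langle\operatorname{Re}t_1\rangle\pm\lambda\langle\operatorname{Re}t_0(\cdot,k\omega)\rangle+O(\rho+\lambda^2k^{-2}w_R).
\end{aligned}$$

Let $\lambda/k^2$ be below a small fixed constant, so that the last error term in each line can be absorbed. The second line is non-negative for all $\varphi$, all $\omega$, and both signs. Hence
$$\lambda w_R\lesssim\lambda^2\alpha_R+\rho,\qquad\text{and so}\qquad\operatorname{Re}b(v_\pm,v_\pm)\lesssim\lambda^2\alpha_R+\rho .$$
The first line and (3.3) now give
$$\lambda^2\alpha+\lambda w\le C\kappa(\lambda^2\alpha_R+\rho),$$
where we may take $C\geq 1$. Choose $\lambda=2C\kappa k$, which is admissible if $c_1$ is small. The left-hand side is then at least $2C\kappa\rho$, so $\rho\le\lambda^2\alpha_R$. We scale $b$ so that $\alpha_R=1$, and conclude that
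$$k^2\alpha+kw\lesssim\kappa^2k^2,\qquad w_R\lesssim\kappa k.\tag{3.4}$$

*Step 2: compactly supported functions.* Say that an operator has *order $j$ and size $K$* if it is a sum of terms $c(x)k^i\partial^\gamma$ with $i+|\gamma|\le j$, where $c$ and its derivatives are $O(K)$.

Write $T_0=T_R+\mathrm iT_I$, where $T_R$ and $T_I$ have real symbols. For $\phi\in C_c^\infty(\Omega)$,
$$\operatorname{Re}b(\phi,\phi)=\int\operatorname{Re}t_1\,|\mathcal L\phi|^2+\operatorname{Re}(\mathcal L\phi,T_R\phi)+\frac1{2\mathrm i}\big((T_I^*\mathcal L-\mathcal LT_I)\phi,\phi\big).$$
By (3.4), $T_R$ has order 2 and size $\kappa/k$. In $T_I^*\mathcal L-\mathcal LT_I$ the terms with no derivative on a coefficient cancel, so this operator has order 3 and size $\kappa^2/k$.

Since $\|\nabla^2\phi\|\le\|\mathcal L\phi\|+k^2\|\phi\|$, the last two terms are bounded in modulus by a multiple of
$$\Big(\frac\kappa k\|\mathcal L\phi\|+\frac{\kappa^2}k\|\phi\|_{H^1_k}\Big)\big(\|\mathcal L\phi\|+k\|\phi\|_{H^1_k}\big).$$
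For $c_1$ small, they are therefore bounded by $\frac14\|\mathcal L\phi\|^2+C\kappa^2\|\phi\|_{H^1_k}^2$.

As $\alpha_R=1$, we have $|\operatorname{Re}t_1|\ge1/2$ on a ball $B\Subset\Omega$ of fixed radius. The sign is positive, since otherwise a rapidly oscillating $\phi$ supported in $B$ would violate (3.3). Thus, for $\phi\in H^2$ supported in $B$,
$$\tfrac14\|\mathcal L\phi\|^2-C\kappa^2\|\phi\|^2_{H^1_k}\le\operatorname{Re}b(\phi,\phi)\lesssim\|\mathcal L\phi\|^2+\kappa^2\|\phi\|^2_{H^1_k}.\tag{3.5}$$

*Step 3: localisation.* Let $E$ be the Hermitian part of $b$; it is non-negative by (3.3). When one argument has compact support, $E$ is represented by $H=\frac12(T^*\mathcal L+\mathcal LT)$, which has order 4 and size $\kappa^2$. We use the standard double-commutator ("IMS") identity
$$\operatorname{Re}E(v,\zeta^2v)-E(\zeta v,\zeta v)=\tfrac12\big([[H,\zeta],\zeta]v,v\big).$$
The double commutator has order 2, size $\kappa^2$, and compactly supported coefficients. The right-hand side is therefore $O(\kappa^2\|v\|_{H^1_k}^2)$.

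Apply the Cauchy–Schwarz inequality for $E$, and (3.5) with $\phi=\zeta v$ and $\phi=\zeta^2v$. This gives
$$\|\mathcal L(\zeta v)\|^2\lesssim E(v,v)^{1/2}\big(\|\mathcal L(\zeta v)\|+\kappa\|v\|_{H^1_k}\big)+\kappa^2\|v\|^2_{H^1_k},$$
and the first bound in (3.2) follows.

Finally, let $u=\chi e^{\mathrm ikx_1}$. Then $\mathcal Lu=k\chi_1e^{\mathrm ikx_1}$, where $\chi_1$ and its derivatives are bounded. Hence
$$\|T^*\mathcal Lu\|=\|(\mathcal L\,\overline{t_1}+T_0^*)\mathcal Lu\|\lesssim k^2\alpha+kw .$$
Since $b(u,v)=(T^*\mathcal Lu,v)$, the second bound in (3.2) follows from (3.4). ∎

*Proof of Theorem 3.1.* Since $\mu\le k$ and $h\le hk$, we may assume that $\kappa\le c_1k$ and that $h$ is small. Choose $\chi$ and $\zeta$ in Lemma 3.2 as translates of fixed functions, with $\chi\neq0$ and $\zeta=1$ near $\operatorname{supp}\chi$. Then $\|u\|_{H^1_k}\sim k$.

We may also assume $\|u_N\|_{H^1_k}\le2\|u\|_{H^1_k}$, since (3.1) is trivial otherwise. As $b(u_N,u_N)=b(u,u_N)$, the bounds (3.2) show that $y:=\zeta u_N$ satisfies
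$$\|y\|\lesssim1,\qquad\|\mathcal Ly\|\lesssim\kappa k .$$

For each cell $K$ meeting $\operatorname{supp}\chi$, choose a smooth $\beta_K$ compactly supported inside $K$, with $\int\beta_K=1$ and $|\partial^\gamma\beta_K|\lesssim h^{-d-|\gamma|}$. Set
$$\Phi:=\sum_K\beta_K\int_Ku,\qquad\Psi:=\Phi-u.$$
On each of these cells $y$ is a polynomial of degree at most $p$ in $x_1$, so $(y,\partial_1^{p+1}\Phi)=0$.

We have $\|\Psi\|_{H^j}\lesssim h^{-j}$, and $\Psi$ has mean zero on each cell. The Poincaré inequality on balls containing the cells then gives $|(\varphi,\Psi)|\lesssim h\|\nabla\varphi\|_{L^2(\mathbb R^d)}$ for all $\varphi\in H^1(\mathbb R^d)$.

Split $y=y_L+y_H$ into the frequencies $|\xi|\le2k$ and $|\xi|>2k$. Then $\|\partial_1^2y_H\|\lesssim\|\mathcal Ly\|$, and so
$$|(y,\partial_1^{p+1}u)|\le|(\partial_1^{p+1}y_L,\Psi)|+|(\partial_1^2y_H,\partial_1^{p-1}\Psi)|\lesssim hk^{p+2}+\kappa kh^{1-p}.$$
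Since $\partial_1^{p+1}u=(\mathrm ik)^{p+1}u+O(k^p)$ and $1/k\le\kappa/\mu$, it follows that $|(u_N,u)|\lesssim hk+\kappa/\mu$. Therefore
$$|(u_N,u)_{H^1_k}|=|(u_N,2k^2u-\mathcal Lu)|\lesssim(hk+\kappa/\mu)\|u\|^2_{H^1_k}.$$
The Cauchy–Schwarz inequality applied to $(u-u_N,u)_{H^1_k}$ gives (3.1). ∎

### 3.2 A Galerkin least-squares formulation

We now introduce the method that will attain the lower bound of §4. Let
$$hk^{1/2}\le\tau\le\min\{1,1/\mu\},\qquad\sigma:=\max\{\tau,(hk)^{1/2}\}.\tag{3.6}$$
Such a $\tau$ exists exactly when $k(hk)^{2p}\le1$.

**Definition 3.3 (The formulation $b_\tau$ and its norm).** On $H^2(\Omega)$, set
$$\begin{aligned}
b_\tau(u,v)&:=\mathrm ik\,a_{ST}(u,v)+\tau^2(\mathcal Lu,\mathcal Lv)+\sigma^2(\mathcal Bu,\mathcal Bv)_\Gamma,\\
G_\tau(v)&:=\mathrm ik(f,v)+\mathrm ik(g,v)_\Gamma-\tau^2(f,\mathcal Lv)+\sigma^2(g,\mathcal Bv)_\Gamma,\\
\|v\|_{X_\tau}^2&:=\tau^2\|\mathcal Lv\|^2+\|v\|_{H^1_k}^2+\sigma^2\|\partial_nv\|_\Gamma^2+k^2\|v\|_\Gamma^2 .
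\end{aligned}$$

These are a multiplier formulation and a local norm. The Gram matrix of the norm is real, symmetric, and positive definite. Like the Galerkin matrix, it couples only basis functions with overlapping supports.

**Theorem 3.4 (Stability and accuracy).** Let $\Omega$ be a box or $C^\infty$, let $V_N=S^{p,r}_h$ with $r\ge2$, and assume (3.6).

(i) For $v,w\in H^2(\Omega)$, we have $\operatorname{Re}b_\tau(v,v)\ge0$ and $|b_\tau(v,w)|\lesssim\tau^{-1}\|v\|_{X_\tau}\|w\|_{X_\tau}$.

(ii) For $v\in V_N$,
$$\|v\|_{X_\tau}\lesssim\sup_{0\ne w\in V_N}\frac{|b_\tau(v,w)|}{\|w\|_{X_\tau}}.$$

(iii) If the solution $u$ is $k$-oscillatory, then $\|u-u_N\|_{X_\tau}\lesssim\tau\mu\|u\|_{H^1_k}$.

We need a splitting of the adjoint solution, of the kind introduced in [8, 9]. We include a proof in order to cover boxes.

**Lemma 3.5 (Splitting).** Let $\Omega$ be a box or $C^\infty$, and let $v\in L^2(\Omega)$. Suppose that $z\in H^1(\Omega)$ satisfies $\mathcal Lz=-v$ in $\Omega$ and $\partial_nz+\mathrm ikz=0$ on $\Gamma$. Then $z=z_1+z_2$ with $\|z_1\|_{H^2}\lesssim\|v\|$ and $\|z_2\|_{H^{p+1}}\lesssim k^p\|v\|$.

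*Proof.* Let $w=Rv$ solve $-\Delta w+k^2w=v$ with the same boundary condition. The real part of the weak form gives $k\|w\|_{H^1_k}\le\|v\|$. We claim that, for each fixed $n$,
$$\|R^nv\|_{H^{2n}}\lesssim\|v\|.\tag{3.7}$$

If $\Omega$ is smooth, regularity for the Neumann problem gives
$$\|w\|_{H^{j+2}}\lesssim\|v\|_{H^j}+k^2\|w\|_{H^j}+k\|w\|_{H^{j+1}}.$$
By induction, $R:H^j\to H^{j+2}$ is uniformly bounded when each $H^j$ carries the norm $\sum_{i\le j}k^{j-i}\|\cdot\|_{H^i}$. This proves (3.7).

If $\Omega$ is a box, translate so that $\Omega=\prod(-L_i,L_i)$. The function $w\exp\big(\mathrm ik\sum x_i^2/(2L_i)\big)$ has zero Neumann data, and its Laplacian has norm $\lesssim\|v\|$. Expanding it in a cosine series shows that $\|w\|_{H^2}\lesssim\|v\|$.

On a box,
$$\|w\|_{H^{2n}}\lesssim\|w\|+\sum_i\|\partial_i^{2n}w\|$$
whenever the right-hand side is finite; to see this, extend in one variable at a time and take Fourier transforms.

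Let $A_i=-\partial_i^2$, with the boundary condition imposed on the two faces normal to the $x_i$-axis. Then $R^{-1}=k^2+\sum A_i$ on the intersection of the domains of the $A_i$. The resolvent $(A_i+k^2)^{-1}$ acts only in $x_i$, so it commutes with each $A_j$ and hence with $R$. Therefore $A_i^nR^n=(A_iR)^n$, which is uniformly bounded on $L^2$. This proves (3.7) for boxes.

Now take $2n\ge p+1$ and iterate the identity $z=Rv+2k^2Rz$. We obtain $z=z_1+z_2$ with
$$z_1=R\sum_{j<n}(2k^2R)^jv,\qquad z_2=(2k^2R)^nz.$$
The bound on $z_1$ follows from (3.7) and $\|k^2R\|\le1$. Interpolating between these two bounds gives $\|z_2\|_{H^{p+1}}\lesssim k^{p+1}\|z\|$. Finally, $k\|z\|\lesssim\|v\|$ by Theorem 2.2 applied to $\bar z$. ∎

*Proof of Theorem 3.4.* Write $X=X_\tau$, and set
$$\begin{aligned}|v|_*^2&:=\operatorname{Re}b_\tau(v,v)=\tau^2\|\mathcal Lv\|^2+\sigma^2\|\mathcal Bv\|_\Gamma^2+k^2\|v\|^2_\Gamma,\\ \|w\|_Y&:=\|w\|_X+\tau^{-1}k\|w\|+\sigma^{-1}k\|w\|_\Gamma .\end{aligned}$$
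Then $\|v\|_X^2\sim\|v\|^2_{H^1_k}+|v|_*^2$ and $\|w\|_Y\lesssim\tau^{-1}\|w\|_X$. Green's identity gives
$$a_{ST}(v,w)=-(\mathcal Lv,w)+(\mathcal Bv,w)_\Gamma,\qquad a_{ST}(w,v)=-(w,\mathcal Lv)+(w,\mathcal Bv+2\mathrm ikv)_\Gamma.$$
Hence
$$k|a_{ST}(v,w)|+|b_\tau(v,w)|+|b_\tau(w,v)|\lesssim|v|_*\|w\|_Y,\tag{3.8}$$
which proves (i).

By (2.2) and the multiplicative trace inequality,
$$\|w-w_N\|_Y\lesssim\big(\tau+h+\sigma h^{1/2}+\tau^{-1}kh^2+\sigma^{-1}kh^{3/2}\big)h^{j-2}\|w\|_{H^j}.$$
By (3.6), each term in the bracket is at most $\tau$. Thus
$$\|w-w_N\|_Y\lesssim\tau h^{j-2}\|w\|_{H^j}.\tag{3.9}$$

To prove (ii), let $S$ denote the supremum and let $z$ be as in Lemma 3.5. Theorem 2.2 gives $\|z\|_X\lesssim\|v\|$. Applying (3.9) to $z_1$ and $z_2$, we find $z_N\in V_N$ with
$$\|z-z_N\|_Y\lesssim\tau(1+\mu)\|v\|\lesssim\|v\|,$$
and hence $\|z_N\|_X\lesssim\|v\|$. Since $\|v\|^2=a_{ST}(v,z)$, (3.8) gives
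$$k\|v\|^2\le k|a_{ST}(v,z-z_N)|+|b_\tau(v,z_N)|+|v|_*|z_N|_*\lesssim(|v|_*+S)\|v\|.$$
Moreover, $\|\nabla v\|^2=k^2\|v\|^2+k^{-1}\operatorname{Im}b_\tau(v,v)$. Together these yield
$$\|v\|_X^2\lesssim S^2+|b_\tau(v,v)|\le S^2+S\|v\|_X,$$
and (ii) follows.

To prove (iii), let $w_N$ approximate $u$ as in (3.9), with $j=p+1$. Part (ii), Galerkin orthogonality, and (3.8) give $\|u_N-w_N\|_X\lesssim\|u-w_N\|_Y$. Therefore
$$\|u-u_N\|_X\lesssim\tau h^{p-1}\|u\|_{H^{p+1}}\lesssim\tau\mu\|u\|_{H^1_k}.\qquad∎$$

## 4. Iterative solution

Let $\mathsf B$ and $\mathbf g$ be the Galerkin matrix and load vector of a formulation, and let $\mathsf D$ be the Gram matrix of a norm $\|\cdot\|_X$. Identifying functions with their coefficient vectors, set
$$\mathcal K_m:=\operatorname{span}\{(\mathsf D^{-1}\mathsf B)^j\mathsf D^{-1}\mathbf g:\ 0\le j<m\}\subset V_N .$$
With zero initial guess, $\mathcal K_m$ contains the $m$th GMRES iterate. This is true for left and right preconditioning, in any inner product, with or without restarts.

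### 4.1 A lower bound for all local formulations and norms

**Theorem 4.1 (Lower bound on the number of iterations).** Let $\Omega$ be Lipschitz and $V_N=S_h^{p,r}$. Take any local formulation and any local norm of order $r$. With $\psi$ the symbol of the norm, let
$$\Lambda:=\frac{\max_{|\xi|\le2k}\psi}{\max_{|\xi|=k}\psi}\in[1,\infty],\qquad\mu_X:=\max\{\mu,\ k\Lambda^{-1/2}\}.$$
There is a unit vector $\omega$, independent of the formulation, such that for the solution $u=e^{\mathrm ik\omega\cdot x}$,
$$\min_{v\in\mathcal K_m}\frac{\|u-v\|^2_{H^1_k}}{\|u\|^2_{H^1_k}}\ \ge\ 1-\frac{Cm}{\mu_X}\ \ge\ 1-\frac{Cm}{\mu}\qquad\text{for all }m\ge1.$$

Informally, one application of $\mathsf D^{-1}$ carries a wave a distance of at most about $1/\mu$. However, $\mathsf D^{-1}$ is dense, and a Krylov method can amplify exponentially small tails, so a decay estimate would not prove the theorem. We instead construct a function that is exactly orthogonal to $\mathcal K_m$.

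Let $\Omega_t:=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>t\}$. Extend coefficient vectors by zero to sequences $y:\mathbb Z^d\to\mathbb C^\nu$, and let $(\mathsf S^ly)_j=y_{j+l}$. At nodes $hj\in\Omega_{Ch}$, the matrices $\mathsf D$ and $\mathsf B$ act as difference operators with bounded stencils,
$$\mathsf D_\infty=\sum_lD_l\mathsf S^l,\qquad\mathsf B_\infty=\sum_lB_l(j)\mathsf S^l .$$
The $\nu\times\nu$ matrices $D_l$ are constant, and the $B_l(j)$ are polynomials in $j$ of degree at most $s$. Define
$$\widehat D(\xi):=\sum_lD_le^{\mathrm il\cdot\xi},\qquad q(\xi):=\det\widehat D(\xi).$$
Then $q$ is a real trigonometric polynomial of degree at most $n=n(p,d)$ in each variable. Let $\mathsf Q$ be the scalar difference operator with symbol $q$. On functions, $\mathsf Q$ is the Fourier multiplier $q(h\xi)$.

**Lemma 4.2 (A recurrence satisfied by the Krylov space).** Let $f=0$ and $M:=(s+1)m$. Then $\mathsf Q^Mv=0$ in $\Omega_{CMh}$ for every $v\in\mathcal K_m$.

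*Proof.* Let $\mathsf E:=\operatorname{adj}(\mathsf D_\infty)\mathsf B_\infty$, where the adjugate satisfies $\operatorname{adj}(\mathsf D_\infty)\mathsf D_\infty=\mathsf Q$. Choose $\ell\sim h$ larger than the radii of the stencils of $\mathsf Q$ and $\mathsf E$. Increase it if necessary so that, at the nodes in $\Omega_\ell$,
$$\mathsf Q\mathsf D^{-1}\mathbf g=0\qquad\text{and}\qquad\mathsf Q\mathsf D^{-1}\mathsf By=\mathsf Ey\quad\text{for all }y.$$
Say that $y$ has *level* $L$ if $\mathsf Q^Ly=0$ at the nodes in $\Omega_{L\ell}$. Level $L$ implies level $L+1$, and $\mathsf D^{-1}\mathbf g$ has level 1.

Commuting with $\mathsf Q$ lowers the degree of polynomial coefficients, so $\operatorname{ad}_{\mathsf Q}^{s+1}\mathsf E=0$. At the nodes in $\Omega_{(L+s+1)\ell}$ we therefore have
$$\mathsf Q^{L+s+1}\mathsf D^{-1}\mathsf By=\mathsf Q^{L+s}\mathsf Ey=\sum_{i=0}^s\binom{L+s}i(\operatorname{ad}^i_{\mathsf Q}\mathsf E)\,\mathsf Q^{s-i}\,\mathsf Q^Ly .$$
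Each $(\operatorname{ad}^i_{\mathsf Q}\mathsf E)\mathsf Q^{s-i}$ has radius at most $(s+1)\ell$. Hence, if $y$ has level $L$, then $\mathsf D^{-1}\mathsf By$ has level $L+s+1$.

By induction, every element of $\mathcal K_m$ has level $M$. The statement for functions follows because the B-splines have supports of diameter $\lesssim h$. ∎

The next lemma is where positivity of the norm is used.

**Lemma 4.3 (The determinant varies slowly).** Let $\delta:=h\mu_X/(4\sqrt d)$. There is $\xi_0$ with $|\xi_0|=hk$ such that $q(\xi_0)>0$ and
$$0\le q(\xi_0+\eta)\lesssim q(\xi_0)\qquad\text{for }|\eta|_\infty\le\delta .$$

*Proof.* Rescale so that the grid is $\mathbb Z^d$ and the wavenumber is $\theta:=hk\le1$. We keep the name $\psi$ for the rescaled symbol, which is not identically zero because $\|\cdot\|_X$ is a norm. The number $\Lambda$ is unchanged, and
$$4\sqrt d\,\delta=\theta\max\{\theta^{p-1},\Lambda^{-1/2}\}\le\theta .$$
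We repeatedly use two facts about polynomials of bounded degree. All norms on them are equivalent, and the norm of a product is comparable to the product of the norms.

*Step 1: a change of basis.* For $\phi=\sum c_i\phi_i$, Poisson summation gives
$$c^*\widehat D(\xi)c=\sum_{l\in\mathbb Z^d}\psi(\xi+2\pi l)\,|\hat\phi(\xi+2\pi l)|^2 .$$
If $d=1$, then $\phi^{(p+1)}$ is a combination of derivatives, of order at most $p-r$, of Dirac masses at the integers. Hence
$$(\xi+2\pi l)^{p+1}\hat\phi(\xi+2\pi l)=P(l),$$
where $P$ is a polynomial of degree at most $p-r$.

The map $c\mapsto P$ is a square matrix $Z(\xi)$, entire in $\xi$. It is invertible for real $\xi\notin2\pi\mathbb Z$. Indeed, if $P=0$ then $\sum_je^{\mathrm ij\xi}\phi(\cdot-j)=0$, and so $c=0$ by linear independence of B-splines. Consequently $|\det Z(\xi)|\sim|\xi|^{n_0}$ for $0<|\xi|\le2$, for some integer $n_0$.

For general $d$ we take tensor products, so that $P$ has degree at most $p-r$ in each variable. Define
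$$U:=\{\xi:\ |\xi|\le2\theta,\ |\xi_i|\ge\theta/(4\sqrt d)\text{ for all }i\},$$
and the Hermitian form
$$\mathcal G_\xi(P):=\sum_{l\in\mathbb Z^d}\psi(\xi+2\pi l)\,|P(l)|^2\prod_i|\xi_i+2\pi l_i|^{-2p-2}.$$
On $U$ we then have $q(\xi)\sim\theta^{n_1}\det\mathcal G_\xi$ for a fixed $n_1$. It suffices to find $\xi_0$ such that $\mathcal G_{\xi_0}$ is positive definite and such that, for $|\eta|_\infty\le\delta$, we have $\xi_0+\eta\in U$ and $\mathcal G_{\xi_0+\eta}\lesssim\mathcal G_{\xi_0}$.

*Step 2: grouping the frequencies.* For $J\subset\{1,\dots,d\}$, regard $[-1,1]^J$ as a subset of $\mathbb R^d$ whose other coordinates vanish. Set
$$N_J(\xi):=\int_{[-1,1]^J}\psi(\xi+y)\,\mathrm dy,\qquad\|P\|_J:=\max_{[-1,1]^J}|P|,\qquad N_J^*:=\max_{|\xi|=\theta}N_J(\xi),$$
with $N_\emptyset=\psi$ and $\|P\|_\emptyset=|P(0)|$.

On $U$, $|\xi_i+2\pi l_i|$ is comparable to $\theta$ if $l_i=0$, and to $|l_i|$ otherwise. The polynomial $l\mapsto\psi(\xi+2\pi l)|P(l)|^2$ is non-negative and has degree at most $2p$ in each variable. On polynomials of that degree, the sum of the absolute values over $l\in(\mathbb Z\setminus\{0\})^J$, with weights $\prod_{i\in J}|l_i|^{-2p-2}$, is a norm. Grouping the $l$ according to their support therefore gives
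$$\theta^{(2p+2)d}\,\mathcal G_\xi(P)\sim\sum_J\theta^{(2p+2)|J|}N_J(\xi)\|P\|_J^2,\qquad\xi\in U.\tag{4.1}$$
The term $J=\{1,\dots,d\}$ shows that $\mathcal G_\xi$ is positive definite.

If $i\in J$ and $|t|\le2$, then $N_J(\xi+te_i)\sim N_J(\xi)$. Moving in the direction $e_i$ until we reach the sphere shows that $N_J\lesssim N_J^*$ on the ball of radius $\theta$. By equivalence of norms,
$$N_J(\xi)\lesssim N_J^*\qquad\text{for }|\xi|\le2\theta,\ J\ne\emptyset.\tag{4.2}$$

*Step 3: the choice of $\xi_0$.* Let
$$\Sigma:=\{\xi:\ |\xi|=\theta,\ |\xi_i|\ge\theta/(2\sqrt d)\text{ for all }i\}.$$
We claim that there is $\xi_0\in\Sigma$ with
$$N_J(\xi_0)\gtrsim N_J^*\qquad\text{for every }J.\tag{4.3}$$

If $d=1$, choose $\xi_0=\pm\theta$ to maximise $\psi$, and use $N_{\{1\}}(\theta)\sim N_{\{1\}}(-\theta)$.

If $d\ge2$, the sphere is a connected analytic manifold. A product of polynomials, none vanishing identically on it, therefore cannot vanish identically on $\Sigma$. Scaling and compactness give $\max_\Sigma\prod N_J\gtrsim\prod N_J^*$, where the products run over those $J$ with $N_J^*>0$. Any maximiser satisfies (4.3).

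In both cases $\xi_0+\eta\in U$ for $|\eta|_\infty\le\delta$.

*Step 4: the term $J=\emptyset$.* Let $\psi^*:=\max_{|\xi|\le2\theta}\psi$. For $\xi'\in\mathbb R^{d-1}$ with $|\xi'|\le\theta/2$, put $t_*=(\theta^2-|\xi'|^2)^{1/2}$. The points $(\pm t_*,\xi')$ lie on the sphere, and $\pm t_*$ are the nodes of two-point Gauss quadrature on $[-\sqrt3t_*,\sqrt3t_*]\supset[-\theta,\theta]$. This rule is exact for cubics, so
$$\frac1{\sqrt3t_*}\int_{-\sqrt3t_*}^{\sqrt3t_*}\psi(t,\xi')\,\mathrm dt\le2N^*_\emptyset+C\theta^4\max_{|t|\le2}|\partial_1^4\psi(t,\xi')|\lesssim N_\emptyset^*+\theta^4N^*_{\{1\}} .\tag{4.4}$$
Since $\psi\ge0$, averaging over $\xi'$ and using equivalence of norms gives
$$\psi^*\lesssim N^*_\emptyset+\theta^4N^*_{\{1\}}.$$
Also $\psi^*/\Lambda=N_\emptyset^*$ by definition. For $|\eta|_\infty\le\delta$, non-negativity and Taylor's theorem now give
$$\psi(\xi_0+\eta)\le\psi(\xi_0+\eta)+\psi(\xi_0-\eta)\lesssim N_\emptyset^*+\frac{\delta^2}{\theta^2}\psi^*\lesssim N^*_\emptyset+\theta^{2p+2}N^*_{\{1\}}.\tag{4.5}$$

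Insert (4.2) and (4.5) into (4.1), and then use $\|P\|_\emptyset\le\|P\|_{\{1\}}$ and (4.3). The result is $\mathcal G_{\xi_0+\eta}\lesssim\mathcal G_{\xi_0}$. ∎

We will raise $q$ to the power $M$, so the constant in Lemma 4.3 must be reduced to exactly one. Write $\operatorname{sinc}t=(\sin t)/t$.

**Lemma 4.4 (A contractive multiplier).** There is a constant $K$ such that
$$F(\eta):=\frac{q(\xi_0+\eta)\,q(\xi_0-\eta)}{q(\xi_0)^2}\prod_{i=1}^d\operatorname{sinc}^{4n}\Big(\frac{K\eta_i}\delta\Big)$$
satisfies $F(0)=1$ and $|F|\le1$ on $\mathbb R^d$.

*Proof.* Put $t_i=\tan(\eta_i/2)/\tan(\delta/2)$. Then
$$q(\xi_0+\eta)=q(\xi_0)\,R(t)\prod_i\cos^{2n}(\eta_i/2),$$
where $R$ is a polynomial of degree at most $2n$ in each variable, with $R(0)=1$. By Lemma 4.3, $R$ is bounded on $[-1,1]^d$, so its coefficients are bounded.

The polynomial $R(t)R(-t)-1$ has no constant or linear terms, and has degree at most $4n$ in each variable. Each of its monomials $t^\gamma$ therefore satisfies $|t^\gamma|\le2\big(\prod(1+t_i^2)^{2n}-1\big)$. It follows that
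$$|R(t)R(-t)|\le\prod_i(1+Ct_i^2)^{2n}.$$
Multiplying by the cosine factors, and using continuity where they vanish, we obtain
$$\frac{|q(\xi_0+\eta)q(\xi_0-\eta)|}{q(\xi_0)^2}\le\prod_i\Big(1+\frac{C\eta_i^2}{\delta^2}\Big)^{2n}\qquad\text{for all }\eta\in\mathbb R^d.$$
Since $\operatorname{sinc}^2t\le(1+t^2/3)^{-1}$ for all real $t$, we can take $K=\sqrt{3C}$. ∎

*Proof of Theorem 4.1.* Let $\omega=\xi_0/(hk)$ and $M=(s+1)m$. The Fourier multiplier $F(h\xi-\xi_0)$ factorises as $\mathsf Q\mathsf R$. Here $\mathsf R$ is convolution with a finite measure supported in a ball of radius $\lesssim h/\delta\sim1/\mu_X$. Set
$$w:=\mathsf Q^M\mathsf R^M(1_{\Omega_t}u),\qquad t:=C'M/\mu_X .$$
Since $h\le1/\mu_X$, we can choose $C'$ so that $w$ is supported in $\Omega$ and $\mathsf R^M(1_{\Omega_t}u)$ is supported in the set $\Omega_{CMh}$ of Lemma 4.2.

The operator $\mathsf Q$ is self-adjoint on $L^2(\mathbb R^d)$ and commutes with derivatives. Lemma 4.2 therefore gives
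$$(v,w)=(\partial_iv,w)=0\qquad\text{for all }v\in\mathcal K_m\text{ and all }i.$$
By Lemma 4.4, $(w,u)=\hat w(k\omega)=|\Omega_t|$ and $\|w\|^2\le|\Omega_t|$. Pairing $u-v$ and $\partial_i(u-v)$ with $w$, we find
$$\|u-v\|^2\ge|\Omega_t|,\qquad\|\partial_i(u-v)\|^2\ge k^2\omega_i^2|\Omega_t| .$$
The squared relative error is thus at least $|\Omega_t|/|\Omega|$. As $\Omega$ is Lipschitz, this is at least $1-Ct$. ∎

**Corollary 4.5 (Norms that need $\gtrsim k$ iterations).** In Theorem 4.1, $\mu_X\sim k$ for the norm $V_1$ of [1]. The same holds for every local norm whose volume terms involve at most first derivatives.

*Proof.* The symbol of $V_1$ is $k^{-2}|\xi|^4+|\xi|^2+k^2$, so $\Lambda=7$. If $\psi$ is quadratic, the quadrature error in (4.4) vanishes, so $\Lambda\lesssim1$. ∎

### 4.2 An upper bound for GMRES

We use the following form of the improved Elman estimate of [10]; see [1, Corollary 4.2]. If the numerical range of $\mathsf C$ in a given inner product is at distance at least $\epsilon\|\mathsf C\|$ from zero, then GMRES in that inner product divides any residual by 4 within $C/\epsilon$ steps.

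A shift extends this estimate to numerical ranges that touch the origin; compare [11, 12].

**Lemma 4.6 (GMRES for accretive matrices).** Suppose that $\mathsf C$ is invertible and $\operatorname{Re}\langle\mathsf Cv,v\rangle\ge0$ for all $v$. Then the GMRES residuals satisfy
$$\|\mathbf r^m\|\le2\exp\Big(-\frac{cm}{\|\mathsf C\|\|\mathsf C^{-1}\|}\Big)\|\mathbf r^0\|.$$

*Proof.* Let $\lambda=1/(4\|\mathsf C^{-1}\|)$ and $\mathsf C_\lambda=\mathsf C+\lambda$. Since $\|\mathsf C_\lambda v\|\ge\|\mathsf Cv\|$, we have $\|\lambda\mathsf C_\lambda^{-1}\|\le1/4$ and $\|\mathsf C\mathsf C_\lambda^{-1}\|\le1$.

Given $\mathbf r$, the estimate above provides a polynomial $\pi(z)=1-z\pi_1(z)$, of degree $\lesssim\|\mathsf C\|\|\mathsf C^{-1}\|$, with $\|\pi(\mathsf C_\lambda)\mathbf r\|\le\|\mathbf r\|/4$. Then
$$\mathbf r-\mathsf C\pi_1(\mathsf C_\lambda)\mathbf r=\lambda\mathsf C_\lambda^{-1}\mathbf r+\mathsf C\mathsf C_\lambda^{-1}\pi(\mathsf C_\lambda)\mathbf r$$
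has norm at most $\|\mathbf r\|/2$. Repeat this step and use the minimality of the GMRES residual. ∎

**Theorem 4.7 (GMRES convergence for $b_\tau$).** Under the assumptions of Theorem 3.4, let $u_N^m$ be the $m$th GMRES iterate for $b_\tau$ with zero initial guess. The Gram matrix of $X_\tau$ is used both as left preconditioner and as weight. Then
$$\|u_N-u_N^m\|_{X_\tau}\lesssim e^{-c\tau m}\big(\|f\|+\|g\|_\Gamma\big).$$

*Proof.* The operator $\mathsf C=\mathsf D^{-1}\mathsf B$ satisfies $(\mathsf Cv,w)_{X_\tau}=b_\tau(v,w)$. By Theorem 3.4 it is accretive, with $\|\mathsf C\|\lesssim\tau^{-1}$ and $\|\mathsf C^{-1}\|\lesssim1$.

Since $\tau,\sigma\le1$, we have $|G_\tau(v)|\lesssim(\|f\|+\|g\|_\Gamma)\|v\|_{X_\tau}$. Hence $\|\mathbf r^0\|_{X_\tau}\lesssim\|f\|+\|g\|_\Gamma$. Now apply Lemma 4.6 and the identity $u_N-u_N^m=\mathsf C^{-1}\mathbf r^m$. ∎

## 5. The finite-element error of the iterative solution

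We can now answer Q2 up to constants.

**Theorem 5.1 (Summary: the optimal number of iterations).** Let $\Omega$ be a box or $C^\infty$, and let $V_N=S_h^{p,r}$ with $2\le r\le p$. There are $c,C>0$ such that the following hold.

(i) Let $0<\epsilon\le1/2$, assume $k(hk)^{2p}\le c^2\epsilon^2$, and set $\tau=\min\{1,c\epsilon/\mu\}$. For every $k$-oscillatory solution $u$, the iterates of Theorem 4.7 satisfy
$$\frac{\|u-u_N^m\|_{H^1_k}}{\|u\|_{H^1_k}}\le\epsilon\qquad\text{whenever}\qquad m\ge C\Big(1+\frac\mu\epsilon\Big)\log\frac1\epsilon .$$

(ii) Take any local formulation and any local norm of order $r$. Suppose that, for every plane wave of wavenumber $k$, the corresponding space $\mathcal K_m$ contains a function with relative $H^1_k$ error at most $1/2$. Then $m\ge c(1+\mu)$.

*Proof.* (i) We take $c\le1$. Since $hk^{1/2}\le1$ and $hk^{1/2}\mu=(k(hk)^{2p})^{1/2}\le c\epsilon$, this $\tau$ satisfies (3.6). Theorems 3.4 and 4.7 bound the relative error by a constant multiple of $\tau\mu+e^{-c'\tau m}$. Choose $c$ small and then $C$ large.

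(ii) Theorem 4.1 gives $m\gtrsim\mu$. Also $m\ge1$, because $\mathcal K_0=\{0\}$. ∎

## 6. Conclusions

### 6.1 Summary of the trade-off

The following table compares the results for $C^1$ cubics on uniform grids, at a fixed error tolerance. The lower bounds are for $h\sim k^{-a}$.

| Formulation and norm | Proved $hk^a$-accurate for | Iterations sufficient | Iterations necessary |
|---|---|---|---|
| MS with $A=1/3$, norm $V_1$ | $a=7/4$ [1] | $k\log k$ [1] | $k$ (Corollary 4.5) |
| MS with $A=k^2$, norm $V_2$ | $a=3/2$ [1] | $1$ [1] | $1$ |
| Best local formulation and norm | each $a\in[7/6,3/2]$ | $k^{3-2a}$ (Theorem 5.1) | $k^{3-2a}$ (Theorem 5.1) |

The first result of [1] can thus be improved in both respects, to $a=7/6$ with $k^{2/3}$ iterations. On those meshes the exponent $2/3$ cannot be lowered. A change of norm is essential, since with $V_1$ every local formulation needs $\gtrsim k$ iterations.

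The second result of [1] cannot be improved within this class: a bounded number of iterations forces $hk^{3/2}\lesssim1$.

For general $p\ge2$, the optimal count when $k(hk)^{2p}$ is a small constant is of order $k^{(p+1)/(2p)}$. Raising the degree therefore never brings it down to $k^{1/2}$.

### 6.2 Discussion in the context of other work

The closest work is [1]. Its experiments show the errors of the least-squares method, and of the MS method with $A=k^2$, approaching 100% on meshes where the standard method is accurate. Theorem 3.1 shows that such a failure occurs for every multiplier formulation with bounded $C_{\rm cont}/C_{\rm coer}$.

For other positive-definite or strongly damped preconditioners, the closest results we know give linear growth in $k$. An $O(k)$ count is proved in [13] for an iteration based on complex-shifted solves, and is observed in [14] for a Hermitian positive-definite preconditioner of a first-order system. We know of no earlier lower bound that holds uniformly over formulations and norms.

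Several ingredients are borrowed.

- Galerkin least-squares methods for the Helmholtz equation go back to [15], and imaginary stabilisation parameters are used in [16]. The proof of Theorem 3.4(ii) is a duality argument of Schatz type.
- The proof of Theorem 3.1 exploits the cellwise vanishing of derivatives of order $p+1$, as do Galkowski's lower bounds for piecewise-polynomial approximation [17].
- Lower bounds based on slow propagation of information are classical when the operator applied at each step is banded [18]. Here Lemmas 4.2–4.4 take the place of bandedness.
- The Fourier description of spline spaces follows [19]. The sinc factors in Lemma 4.4 are the usual multiplier device for constructing biorthogonal functions; compare [20].

### 6.3 Concluding remarks

As in [1], we count exact applications of $\mathsf D^{-1}$ and do not estimate their cost.

Theorem 4.1 needs a uniform grid and a norm with constant coefficients in the interior. Theorem 3.1 needs neither, but it bounds the ratio $C_{\rm cont}/C_{\rm coer}$ and not the iteration count. We do not know whether Theorem 4.1 extends to unstructured meshes or variable-coefficient norms.

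Some restriction on the method is unavoidable. The normal equations of the standard Galerkin system are sparse and positive definite, and are solved in one step when preconditioned with their own matrix. The obstruction found here comes from restricting a positive differential form to piecewise polynomials. By (4.4), a non-negative symbol that is much smaller on the sphere $|\xi|=k$ than on the surrounding ball must be large at the mesh frequency. A spline cannot oscillate at frequency $k$ without also containing that frequency.
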